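# From Finite-Valued Logic to Plausible Reasoning: A Classification Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Horn showed that four requirements leave only one way to extend classical propositional logic to degrees of plausibility, namely by counting truth assignments. We ask which logics share this property. We answer the question for every logic given by a finite algebra of truth values, with premises and queries taken to be finite conjunctions of equations and the requirements read in terms of entailment. The requirements are always consistent, and up to isomorphism they have either one solution or continuum many. There is one solution exactly when a certain minimal subalgebra has the same consequence relation and either supports definition by cases or is linear. In the first case plausibility is a probability with a dense set of values; in the second it is a codimension. Uniqueness holds in every finite Łukasiewicz logic and fails in every nonclassical finite Gödel logic. We also show that it fails in intuitionistic logic and in infinite-valued Łukasiewicz logic.

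## 1. Introduction

K. S. Van Horn [19] derives the classical definition of probability from four requirements on the plausibility $A\mid X$ of a query $A$ given a satisfiable premise $X$. Each requirement is defended by pointing to a property of classical consequence that plausibility ought to inherit.

None of those properties is peculiar to classical logic. Any system of truth tables has them. The same defence therefore supports the same requirements in many other logics, and we may ask: *in which logics do they determine plausibility?* An answer identifies the feature of classical logic on which the derivation rests.

Let $M$ be a finite algebra, whose elements are truth values and whose operations are connectives. The equation $E\approx E'$ says that the formulas $E$ and $E'$ have the same value. Premises and queries are finite conjunctions of equations. The Requirements then read as follows.

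- **R1.** If $X$ and $Y$ are equivalent, and $A\wedge X$ and $B\wedge X$ are equivalent, then $A\mid X=B\mid Y$.
- **R2.** If the symbol $s$ does not occur in $A$, $X$ or $E$, then $A\mid X=A\mid (s\approx E)\wedge X$.
- **R3.** If $Y$ is satisfiable and shares no symbol with $A$ or $X$, then $A\mid X=A\mid Y\wedge X$.
- **R4.** Plausibility values are partially ordered, and $A\mid X<B\mid X$ whenever $A\wedge X\models B$ but $B\wedge X\not\models A$.

For the two-element Boolean algebra these are Van Horn's requirements.

Let $N$ be a minimal subalgebra of $M$ among those that have at least two elements and receive a homomorphism from $M$. Our main result, Theorem 19, says the following.

1. Up to order isomorphism, R1–R4 have either exactly one solution or continuum many real-valued ones.
2. The solution is unique if and only if $N$ has the same consequence relation as $M$ and one of two conditions holds:
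   - some formula of $N$ computes "if $x=y$ then $z$, else $x$" whenever its remaining symbols obey a fixed satisfiable side condition; or
   - the operations definable in $N$ with constants are exactly the affine operations of a module over a full matrix ring over a finite field.
3. The unique solution is the ratio of favorable to possible assignments. Its values are dense in $[0,1]$ under the first condition. Under the second, its nonzero values form a geometric sequence.

The paper proceeds as follows.

- Section 2 discusses earlier work, and Section 3 fixes terminology.
- Sections 4 and 5 prove uniqueness for the two kinds of logic.
- Section 6 constructs a family of solutions for every $M$.
- Section 7 shows that this family collapses to one solution only for those two kinds.
- Section 8 treats familiar logics, determines which equalities are forced when uniqueness fails, and considers infinitely many truth values.
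- The Appendix states the three results from universal algebra used in the classification.

## 2. Relation to Prior Work

### 2.1. Cox and Van Horn: the classical case

Cox [5] assumes that the plausibilities of negations and conjunctions decompose in a prescribed way. Van Horn [19] needs no such assumption. He reduces each query-premise pair to an urn, using disjunctive normal form. That reduction is unavailable in general, but his device of introducing one set of definitions and removing another survives as our Lemma 3.

Colyvan [4] objects that Cox's argument presupposes the excluded middle, and [19] likewise confines itself to classical logic. Our classification shows that Van Horn's conclusion depends neither on that law nor on bivalence.

### 2.2. Probability in nonclassical logics

Mundici [11] introduced states for Łukasiewicz logic, and Weatherson [20] studied intuitionistic probability. Both take a form of additivity as an axiom. The closest uniqueness result we know is due to Panti [15]. Among probability measures that vanish on lower-dimensional zero sets, Lebesgue measure is the only one invariant under the automorphisms of a finitely generated free MV-algebra.

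That theorem concerns one logic and selects among measures. We assume neither numerical values nor additivity, and we let the logic vary. We know of no earlier classification of logics by R1–R4.

### 2.3. Counting in finite algebras

Our closed sets are the algebraic sets of universal algebraic geometry; see Tóth and Waldhauser [18]. Several of our methods have known sources.

- Lemma 6 adapts Pixley's description of the term operations of a discriminator algebra [16].
- The passage from equal-sized congruence classes to a Mal'cev operation is an idea of McKenzie [10].
- The use of a smallest definable set in Lemma 18 is modeled on tame congruence theory [7].
- Theorem 21 uses Lovász's method of counting homomorphisms [8].

The nearest algebraic analogue of our theorem concerns finite algebras whose varieties have only the smallest possible set of finite cardinalities. These are simple, have no proper nontrivial subalgebras, and are quasi-primal or affine [17, 3]. Our class is larger: its members may have proper nontrivial subalgebras, and even the minimal algebras $N$ need not be simple.

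## 3. Logical Preliminaries

### 3.1. Logics and solutions

Until Section 8.3, $M$ is a finite algebra with finitely many basic operations and at least two elements. A *formula* is a term over a countably infinite set of symbols. A *statement* is a finite conjunction of equations between formulas, and $\top$ is the empty conjunction. We write $X\models A$ if every assignment in $M$ that satisfies $X$ satisfies $A$.

In Boolean, Łukasiewicz and Gödel logic, to assert $E$ is to state $E\approx 1$, and every statement is equivalent to one of that form. A logic whose designated values cannot be defined by equations lies outside our setting.

**Definition 1.** A *solution* is a function $(\cdot\mid\cdot)$, together with a partial order on its range, that satisfies R1–R4. Two solutions are *isomorphic* if an order isomorphism of their ranges carries one to the other. We call $M$ *determinate* if it has exactly one solution up to isomorphism.

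A statement is unsatisfiable exactly when it entails $x\approx y$ for new symbols $x,y$. Hence algebras with the same consequence relation have the same solutions.

The *counting ratio* is
$$P(A\mid X)=\frac{\#(A\wedge X)}{\#(X)},$$
where $\#$ counts satisfying assignments on any finite set of symbols containing those of $A$ and $X$. We write $P_M$ when the algebra needs to be named.

A *term operation* is an operation defined by a formula. A *polynomial* is obtained from a term operation by fixing some arguments. We call $M$ *functionally complete* if every operation on it is a polynomial. An element $a$ is an *idempotent* if $\{a\}$ is a subalgebra.

### 3.2. Closed sets

A subset of $M^n$ is *closed* if it is the solution set of a statement. We use the same letter for the statement and the set. A *morphism* between closed sets is a map given by a tuple of formulas. Products of closed sets are closed, as are their preimages under morphisms.

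If $H$ is a subalgebra of a power of $M$, then $X(H)$ denotes the solution set of $X$ in $H$. Equations are evaluated coordinatewise, so $X\models A$ implies $X(H)\subseteq A(H)$.

For nonempty closed $W$, let $\Gamma(W)\le M^W$ be the algebra of morphisms $W\to M$. It is generated by the coordinate functions, and
$$X(\Gamma(W))\ \text{ is the set of morphisms } W\to X. \tag{3.1}$$

Take a symbol $w_a$ for each $a\in M$. The *diagram* $\Delta(w)$ is the conjunction of the equations
$$f(w_{a_1},\dots,w_{a_k})\approx w_{f(a_1,\dots,a_k)}$$
over all basic operations $f$ and all arguments. Its solutions in $H$ are the homomorphisms $M\to H$. Thus the closed set $\Delta$ consists of the endomorphisms of $M$, and contains the identity $\mathrm{id}$. Every polynomial has the form $T(x,\mathrm{id})$ for a term operation $T(x,w)$.

### 3.3. Reductions

**Definition 2.** A *reduction* of $M$ is a subalgebra that is minimal among those having at least two elements and receiving a homomorphism from $M$. We call $M$ *reduced* if it is its own reduction.

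Reductions exist and are reduced. Suppose that $M$ is reduced, with automorphism group $G$. A subalgebra containing the image of an endomorphism is then a singleton or all of $M$. This has three consequences.

- If $M$ has no idempotent, then $\Delta=G$.
- A subalgebra containing an idempotent is a singleton or all of $M$.
- For closed $Z$, each point of $Z\times\Delta$ is either *degenerate*, meaning that it equals $(a,\dots,a)$ for an idempotent $a$, or has coordinates that generate $M$.

Degenerate points satisfy every statement. The group $G$ acts coordinatewise on every closed set, and it acts freely on the nondegenerate points of $Z\times\Delta$.

## 4. Invariance under Change of Variables

By R1 we may replace a query $A$ by $A\wedge X$, and so assume $A\subseteq X$.

**Lemma 3.** *Let $f\colon X\to X'$ and $f'\colon X'\to X$ be mutually inverse morphisms of nonempty closed sets. If $A\subseteq X$ is closed and $A'=f(A)$, then R1 and R2 imply $A\mid X=A'\mid X'$.*

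*Proof.* Suppose first that the two pairs are written in disjoint tuples of symbols $s$ and $s'$. The statements $(s'\approx f(s))\wedge X$ and $(s\approx f'(s'))\wedge X'$ are equivalent, and under either of them $A$ and $A'$ are equivalent. Using R2 repeatedly, then R1, then R2 again,
$$A\mid X=A\mid (s'\approx f(s))\wedge X=A'\mid (s\approx f'(s'))\wedge X'=A'\mid X'.$$
In general, pass through a copy of the first pair in new symbols. ∎

So a solution depends only on the closed sets $A\subseteq X$, and R3 becomes $A\mid X=A\times Y\mid X\times Y$ for nonempty closed $Y$. Since closed sets are finite, the inverse of a bijective morphism $W\to W$ is one of its powers, and is again a morphism.

**Lemma 4.** *Suppose that, whenever $A,B\subseteq Z$ are closed with $Z\neq\emptyset$ and $|A|\le|B|$, some bijective morphism of $Z\times\Delta$ to itself maps $A\times\Delta$ into $B\times\Delta$. Then every solution is isomorphic to $P$.*

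*Proof.* Let $P(A_1\mid X_1)\le P(A_2\mid X_2)$. Put $Z=X_1\times X_2$, $A=A_1\times X_2$ and $B=X_1\times A_2$, so that $|A|\le|B|$. Let $\sigma$ be the morphism provided. By R3 and Lemma 3,
$$A_1\mid X_1=\sigma(A\times\Delta)\mid Z\times\Delta,\qquad A_2\mid X_2=B\times\Delta\mid Z\times\Delta.$$
If the two counting ratios are equal, so are the two queries on the right. Otherwise the first is a proper subset of the second, and R4 gives $A_1\mid X_1<A_2\mid X_2$. By antisymmetry, the solution makes exactly the comparisons that $P$ makes. ∎

## 5. Two Sources of Uniqueness

### 5.1. Definition by cases

The *discriminator* is the operation with $d(x,y,z)=z$ if $x=y$, and $d(x,y,z)=x$ otherwise. From it we obtain a majority operation $d(x,d(x,y,z),z)$ and the *switch*
$$\mathrm{sw}(x,y,u,v)=d(d(x,y,u),d(x,y,v),v),$$
which equals $u$ if $x=y$ and $v$ otherwise.

**Definition 5.** $M$ has a *conditional discriminator* if there are a satisfiable statement $Y(w)$ and a formula $D(x,y,z,w)$ such that $D(\cdot,\cdot,\cdot,c)=d$ for every tuple $c$ satisfying $Y$.

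A functionally complete algebra with $\Delta=G$ has one. Indeed, write $d=D(\cdot,\cdot,\cdot,\mathrm{id})$ and take $Y=\Delta$; this works because $d$ commutes with every permutation.

**Lemma 6.** *Let $M$ be reduced and have a conditional discriminator. Let $W=Z\times\Delta$ with $Z$ nonempty and closed. Suppose that $\varphi\colon W\to M$ commutes with $G$ and satisfies $\varphi(a,\dots,a)=a$ for every idempotent $a$. Then $\varphi\in\Gamma(W)$.*

*Proof.* Let $(c_1,\dots,c_k)$ satisfy $Y$. So does its image under any endomorphism. Hence $D(\cdot,\cdot,\cdot,w_{c_1},\dots,w_{c_k})$ is the discriminator at every point of $W$. It follows that $\Gamma(W)$ is closed under pointwise application of $d$, and so of the majority operation and the switch. By Theorem A1, it suffices to show for all $p,q\in W$ that $(\varphi(p),\varphi(q))$ lies in
$$C=\{(f(p),f(q)):f\in\Gamma(W)\}\le M^2.$$

If $p=(a,\dots,a)$ is degenerate, then $C$ is the product of $\{a\}$ with the subalgebra generated by the coordinates of $q$, and the claim holds. The same applies if $q$ is degenerate.

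Otherwise both projections of $C$ are onto. Suppose that $C$ contains $(a,b)$ and $(a,b')$ with $b\ne b'$. For all $u,v\in C$ it then contains $\mathrm{sw}((a,b),(a,b'),u,v)=(u_1,v_2)$, so $C=M^2$. The same holds with the coordinates exchanged. In the remaining case $C$ is the graph of some $\gamma\in G$. The coordinate functions give $q=\gamma p$, and so $\varphi(q)=\gamma\varphi(p)$. ∎

**Corollary 7.** *Let $M$ be reduced and have a conditional discriminator. Then every solution is isomorphic to $P$. If $M$ has $i$ idempotents and $g$ automorphisms, the range of $P$ is*
$$\left\{\frac{i+kg}{i+lg}\ :\ k,l\in\mathbb Z,\ 0\le k\le l,\ l\ge1\right\}. \tag{5.1}$$

*Proof.* Take $A,B,Z$ as in Lemma 4. Each of $A\times\Delta$, $B\times\Delta$ and $Z\times\Delta$ consists of the $i$ degenerate points and some free orbits. So some permutation of $Z\times\Delta$ commutes with $G$, fixes the degenerate points, and maps $A\times\Delta$ into $B\times\Delta$. Applying Lemma 6 to its coordinates shows that it is a morphism, and Lemma 4 applies. The orbit count also shows that all values of $P$ lie in (5.1).

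Conversely, $M^n\times\Delta$ has arbitrarily many free orbits as $n$ grows. Let $C$ consist of its degenerate points and any chosen free orbits. By Lemma 6, some morphism to $M$ agrees with the first coordinate exactly on $C$. So $C$ is closed, and every value in (5.1) occurs. ∎

### 5.2. Linear logics

**Definition 8.** $M$ is *linear* if its elements can be identified with $V^j$, for a nonzero finite vector space $V$ over a finite field $F$, so that its polynomials are exactly the maps
$$(x_1,\dots,x_n)\mapsto R_1x_1+\dots+R_nx_n+c,$$
where the $R_i$ are $j\times j$ matrices over $F$ and $c\in V^j$.

The word refers to linear algebra, not to the linear logic of proof theory.

**Lemma 9.** *If $M$ is linear, every solution is isomorphic to $P$. The nonzero values of $P$ are the numbers $|V|^{-k}$, $k=0,1,2,\dots$.*

*Proof.* A nonempty closed set $Z\subseteq M^n=F^{jn}\otimes V$ solves a linear system with coefficients in $F$. It is therefore a translate of $L_Z\otimes V$ for a subspace $L_Z\le F^{jn}$, and has $|V|^{\dim L_Z}$ points.

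Take $A,B,Z$ as in Lemma 4. If $A$ is empty, the identity will do. Otherwise choose $a\in A$, $b\in B$, and an invertible matrix $R$ with $RL_Z=L_Z$ and $RL_A\subseteq L_B$. Write
$$b+R(x-a)=T(x,\mathrm{id})$$
for a tuple $T$ of term operations. These are affine in $(x,w)$ jointly, so $T(\cdot,w)$ has linear part $R$ for every $w$. For an endomorphism $e$ we have $T(ea,e)=eT(a,\mathrm{id})=eb$. Hence
$$T(x,e)=eb+R(x-ea),\qquad ea\in A,\quad eb\in B.$$
Thus $(x,e)\mapsto(T(x,e),e)$ is a bijective morphism of $Z\times\Delta$ that maps $A\times\Delta$ into $B\times\Delta$, and Lemma 4 applies.

Every nonzero value of $P$ is a power of $|V|^{-1}$. To obtain $|V|^{-1}$ itself, choose a formula $E(x,w)$ whose coefficient of $x$ has rank one, and take the query $E(x,w)\approx E(y,w)$ with premise $\top$. Products give the other powers. ∎

## 6. Consistency of Requirements

We now construct solutions. Besides assignments in $M$, one can count assignments in certain other algebras.

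**Definition 10.** A *test algebra* is a subalgebra of some $M^I$, with $I$ finite and nonempty, that receives a homomorphism from $M$. For a homomorphism $\pi\colon H\to H'$ of test algebras, put
$$Q_\pi(A\mid X)=\frac{|\{u\in X(H):\pi u\in A(H')\}|}{|X(H)|}.$$

A statement is satisfiable in a test algebra exactly when it is satisfiable in $M$. So the denominator is nonzero, and $Q_\pi$ vanishes exactly where $P$ does. Unused symbols do not affect the ratio. Note that $P=Q_{\mathrm{id}_M}$.

**Theorem 11.** *$P$ is a solution. So is $P\cdot Q_\pi^{\,t}$, for every $\pi$ and every real $t>0$.*

*Proof.* We first check R1–R3 for $Q_\pi$. For R1, entailments that hold in $M$ hold in $H$ and $H'$, and $\pi$ maps $X(H)$ into $X(H')$. For R2, each $u\in X(H)$ extends in exactly one way to satisfy $s\approx E$. For R3, numerator and denominator are both multiplied by $|Y(H)|>0$.

Under the hypothesis of R4, we have $P(A\mid X)<P(B\mid X)$ and $Q_\pi(A\mid X)\le Q_\pi(B\mid X)$, and the last quantity is positive. The claims follow. ∎

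For example, let $M$ be three-valued Gödel logic, and let $\pi$ be the identity on its subalgebra $\{0,1\}$. With premise $\top$ we find:

| Query | $P$ | $Q_\pi$ | $PQ_\pi$ |
|---|---|---|---|
| $\neg\neg x\approx1$ | $2/3$ | $1/2$ | $4/12$ |
| $x\vee y\approx1$ | $5/9$ | $3/4$ | $5/12$ |

The solutions $P$ and $PQ_\pi$ disagree about which query is more plausible.

**Definition 12.** $M$ obeys the *power law* if for every $\pi$ there is a real number $\lambda_\pi$ such that $Q_\pi=P^{\lambda_\pi}$ wherever $P>0$.

**Lemma 13.** *If the power law fails, there are continuum many pairwise nonisomorphic real-valued solutions.*

*Proof.* Suppose that it fails for $\pi$. Consider the vectors $(\log P,\log Q_\pi)$ of all pairs with $P>0$. Taking products of pairs shows that these vectors form an additive semigroup. One of them, from $x\approx y\mid\top$, has nonzero first coordinate. Since the power law fails, they span $\mathbb R^2$. Their differences therefore include a lattice of rank two, which meets every nonempty open cone.

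For distinct $t,t'>0$, the cone $\{(\xi,\eta):\xi+t\eta>0>\xi+t'\eta\}$ is open and nonempty. So $PQ_\pi^{\,t}$ and $PQ_\pi^{\,t'}$ order some two pairs oppositely. ∎

## 7. From Uniqueness to Structure

### 7.1. Consequences of the power law

**Lemma 14.** *Suppose that $M$ obeys the power law. Let $X$ be nonempty and closed, and let $H,H'$ be test algebras.*

1. *$|X(H)|=|X|^{\lambda_H}$, where $\lambda_H=\log|H|/\log|M|$.*
2. *For every homomorphism $\pi\colon H\to H'$, the nonempty fibers of $X(H)\to X(H')$ have equal size. In particular, so do those of $\pi$.*
3. *If $B\le H\times H'$ is a test algebra, then any two of the sets $B_a=\{b:(a,b)\in B\}$ are equal or disjoint.*

*Proof.* (1) Apply the power law to $\mathrm{id}_H$. The pair $x\approx y\mid\top$ shows that the exponent is $\lambda_H$. If $X\subseteq M^n$, the pair $X\mid\top$ then gives $|X(H)|/|H|^n=(|X|/|M|^n)^{\lambda_H}$.

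(2) Let $p_1,\dots,p_r$ be the proportions of $X(H)$ in the nonempty fibers. Take the premise $X^4$, in tuples of symbols $x,y,z,u$. The queries
$$(x\approx y)\wedge(z\approx u)\qquad\text{and}\qquad(x\approx y)\wedge(y\approx z)$$
both have counting ratio $|X|^{-2}$. Their values under $Q_\pi$ must therefore agree:
$$\Big(\sum_k p_k^2\Big)^2=\sum_k p_k^3.$$
So the random variable that takes the value $p_k$ with probability $p_k$ has variance zero, and the $p_k$ are equal. The last claim is the case $X=M$.

(3) The algebra $B'=\{(a,a',b):(a,b),(a',b)\in B\}$ contains a copy of $B$, so it is a test algebra. The fiber of the projection $B'\to H^2$ over $(a,a')$ has size $|B_a\cap B_{a'}|$. If this is nonzero, (2) gives $|B_a\cap B_{a'}|=|B_a|=|B_{a'}|$. ∎

**Lemma 15.** *If $M$ obeys the power law, then every reduction $N$ has the same consequence relation as $M$ and obeys the power law.*

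*Proof.* $N$ is a test algebra, so it has the same satisfiable statements as $M$. By Lemma 14(1), $P_N=P_M^{\lambda_N}$ with $\lambda_N>0$. A satisfiable premise entails a query exactly when the counting ratio is 1, so the consequence relations agree. Every test algebra for $N$ is one for $M$, and the second claim follows. ∎

### 7.2. Logics with an idempotent value

**Lemma 16.** *Let $M$ be reduced, obey the power law, and have an idempotent. Then $M$ is linear or has a conditional discriminator.*

*Proof.* *Step 1: $M$ is simple.* A congruence $\alpha\le M^2$ contains the diagonal, so it is a test algebra. Applying Lemma 14(2) to the projection $\alpha\to M$ shows that all classes of $\alpha$ have the same size. The class of an idempotent is a subalgebra, hence a singleton or all of $M$.

*Step 2: $M$ has a Mal'cev polynomial.* Let $H$ be the algebra of binary polynomials in $x,y$, and let
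$$B=\{(T(x,x,y),T(x,y,y)):T\text{ a ternary polynomial}\}\le H^2.$$
Both contain the constants, so both are test algebras. The three projections put $(x,x)$, $(x,y)$ and $(y,y)$ in $B$. By Lemma 14(3), $(y,x)\in B$. Thus some $T$ satisfies $T(x,x,y)=y$ and $T(x,y,y)=x$.

By Theorem A2, $M$ is now linear or functionally complete. Assume the latter.

*Step 3: every surjective homomorphism $\psi\colon M^J\to M$, with $J$ finite, is a projection followed by an automorphism.* The kernel of $\psi$ is preserved by coordinatewise application of polynomials of $M$, in particular of the switch. Suppose that $\psi(u)=\psi(v)$ and $u_p\ne v_p$. If $y$ and $z$ differ only at $p$, then
$$\psi(y)=\psi(\mathrm{sw}(u,u,y,z))=\psi(\mathrm{sw}(u,v,y,z))=\psi(z),$$
so $\psi$ does not depend on coordinate $p$. Hence $\psi(u)$ determines $u_p$ for every $p$ on which $\psi$ depends. As $\psi$ takes exactly $|M|$ values, there is exactly one such $p$. The induced endomorphism is onto, and so is an automorphism.

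*Step 4: the conditional discriminator.* Let $W=M^3\times\Delta$, and define $\delta\colon W\to M$ by $\delta(x,y,z,e)=d(x,y,z)$. It suffices to show that $\delta\in\Gamma(W)$. Note that $\Gamma(W)$ is a test algebra, because its $\Delta$-coordinates form a homomorphism from $M$.

Choose a maximal nonempty $J\subseteq W$ for which restriction $\Gamma(W)\to M^J$ is onto. Such sets exist, since any one nondegenerate point will do. Choose $D\in\Gamma(W)$ that agrees with $\delta$ on $J$. At a degenerate point $(a,\dots,a)$ both functions equal $a$.

Let $q\notin J$ be nondegenerate, and let $B\le M^J\times M$ be the restriction of $\Gamma(W)$ to $J\cup\{q\}$. It is a test algebra, and both of its projections are onto. By Lemma 14(3), the sets $B_u$ partition $M$. The corresponding equivalence relation is $B^{-1}\circ B$, a subalgebra of $M^2$, so it is a congruence. It is not the total congruence, by maximality of $J$. By Step 1, therefore, $B$ is the graph of a surjective homomorphism $M^J\to M$.

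Step 3 gives $p\in J$ and $\gamma\in G$ with $f(q)=\gamma f(p)$ for all $f\in\Gamma(W)$. In particular $q=\gamma p$, and so
$$D(q)=\gamma D(p)=\gamma\delta(p)=\delta(q).$$
Hence $D=\delta$. ∎

### 7.3. Logics without an idempotent value

Here $M$ need not be simple, and we need a different argument. Let $M^*$ be $M$ with a constant added for every element.

**Lemma 17.** *If $M$ is reduced, obeys the power law, and has no idempotent, then $M^*$ obeys the power law.*

*Proof.* Recall that $\Delta=G$, and put $g=|G|$. Let $\pi\colon H\to H'$ be a homomorphism of test algebras for $M^*$. These are also test algebras for $M$. The constants define a homomorphism $h_0\colon M\to H$, and $\pi h_0$ gives the constants of $H'$.

Write a pair over $M^*$ as $A(x,\mathrm{id})$ and $X(x,\mathrm{id})$, where $A(x,w)$ and $X(x,w)$ are statements over $M$. Suppose that the premise has $n$ solutions, of which $m>0$ satisfy the query. For $h\in\Delta(H)$, let $\nu(h)$ be the number of tuples $u$ such that $X(u,h)$ holds in $H$ and $A(\pi u,\pi h)$ holds in $H'$.

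For $r=1,2$, take disjoint copies $x^1,\dots,x^r$ of $x$ and form the statements
$$X_r=\Delta(w)\wedge\bigwedge_{k\le r}X(x^k,w),\qquad A_r=\bigwedge_{k\le r}A(x^k,w).$$
Since $\Delta$ consists of automorphisms, $|X_r|=gn^r$ and $P(A_r\mid X_r)=(m/n)^r$. Put $\mu=n^{\lambda_H}(m/n)^{\lambda_\pi}$. The power law for $M$ and Lemma 14(1) give
$$\sum_{h\in\Delta(H)}\nu(h)^r=|X_r(H)|\cdot Q_\pi(A_r\mid X_r)=g^{\lambda_H}\mu^r=|\Delta(H)|\,\mu^r.$$
So $\nu$ has mean $\mu$ and variance zero, and in particular $\nu(h_0)=\mu$.

This is the numerator of $Q_\pi$ for our pair over $M^*$. Taking $A=X$ shows that the denominator is $n^{\lambda_H}$. The quotient is $(m/n)^{\lambda_\pi}$, as required. ∎

**Lemma 18.** *Under the hypotheses of Lemma 17, $M$ is linear or has a conditional discriminator.*

*Proof.* We work in $M^*$, to which Lemma 14 now applies. Morphisms are polynomial maps, single points are closed, and every subalgebra of an algebra $\Gamma(W)$ is a test algebra. Among all closed sets with at least two points, in any number of symbols, choose a set $U$ of least size.

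*Step 1: $M$ is a retract of a power of $U$.* List all morphisms $M\to U$ as $f_1,\dots,f_k$, and let $f=(f_1,\dots,f_k)\colon M\to U^k$. Let $H\le\Gamma(M)$ be generated by the coordinates of $f$. By (3.1), $U(H)=U(\Gamma(M))$. Since $|U|\ge2$, Lemma 14(1) gives $|H|=|\Gamma(M)|$. So $H$ contains the identity function of $M$. That is, there is a morphism $r\colon U^k\to M$ with $rf=\mathrm{id}$.

*Step 2: the operations on $U$.* Let $\mathcal C$ be the clone of all morphisms $U^n\to U$, $n\ge1$. It contains the constants. The fibers of a morphism $U\to U$ are closed, so by the choice of $U$ every such morphism is constant or injective. Theorem A3 therefore applies.

Restriction to the diagonal is a homomorphism $\Gamma(U^2)\to\Gamma(U)$. By (3.1) and Lemma 14(2), every unary operation in $\mathcal C$ is the diagonal of the same number of binary operations in $\mathcal C$. The identity is the diagonal of both projections. So some nonconstant binary operation has a constant diagonal. This is impossible for an essentially unary operation, and for a monotone operation on a two-element chain. Two cases of Theorem A3 remain.

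*Step 3: $|U|=2$ and $\mathcal C$ contains every operation.* Let $\varphi\colon M^n\to M$ be arbitrary. The map
$$\varphi'(y_1,\dots,y_n)=f\varphi(ry_1,\dots,ry_n)$$
from $U^{kn}$ to $U^k$ is a morphism. Hence so is $\varphi(x_1,\dots,x_n)=r\varphi'(fx_1,\dots,fx_n)$. Thus $M$ is functionally complete. As $\Delta=G$, it has a conditional discriminator by the remark after Definition 5.

*Step 4: $\mathcal C$ is the clone of polynomials of a vector space $U$ over a finite field $F$.* The morphism $fr\colon U^k\to U^k$ has the form $y\mapsto Ky+c$ for a matrix $K$ over $F$. It is idempotent, so $K^2=K$ and $Kc=0$. It is not constant, so $K$ has rank $j\ge1$. Factor $K=ST$, where $S$ is $k\times j$, $T$ is $j\times k$, and $TS=I_j$. Then $Tc=TKc=0$.

Consider the morphisms $x\mapsto Tf(x)$ from $M$ to $U^j$ and $y\mapsto r(Sy+c)$ from $U^j$ to $M$. They are mutually inverse, because
$$Tfr(Sy+c)=T(Sy+c)=y,\qquad r(STf(x)+c)=rfrf(x)=x.$$
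They identify the polynomials $M^n\to M$ with the morphisms $U^{jn}\to U^j$, which are exactly the maps in Definition 8. So $M$ is linear. ∎

### 7.4. The classification

**Theorem 19.** *Let $M$ be a finite algebra of finite signature with at least two elements, and let $N$ be any reduction of $M$. The following are equivalent.*

1. *$M$ is determinate.*
2. *$M$ has fewer than continuum many real-valued solutions, up to isomorphism.*
3. *$N$ has the same consequence relation as $M$, and $N$ is linear or has a conditional discriminator.*

*When these hold, every solution is isomorphic to $P_M$ and to $P_N$, and the range of $P_N$ is described by Corollary 7 or Lemma 9.*

*Proof.* Clearly (1) implies (2). Given (2), Lemma 13 shows that $M$ obeys the power law. Lemma 15, followed by Lemma 16 or Lemma 18 applied to $N$, gives (3).

Given (3), $M$ and $N$ have the same solutions. All of them are isomorphic to $P_N$, by Corollary 7 or Lemma 9. By Theorem 11, $P_M$ is one of them. ∎

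In the determinate case $P_M$ is a fixed positive power of $P_N$, as in Lemma 15. So its range is likewise dense in $[0,1]$ or, apart from zero, geometric.

## 8. Discussion

### 8.1. Familiar logics

**Corollary 20.** *A functionally complete $M$ without an idempotent is determinate, and the range of $P$ is $\mathbb Q\cap[0,1]$.*

*Proof.* Functional completeness makes $M$ simple, so each endomorphism is constant or bijective. A constant endomorphism would have an idempotent as its value. Hence $\Delta=G$, so $M$ is reduced and has a conditional discriminator. Apply Theorem 19, with $i=0$ in (5.1). ∎

**Łukasiewicz logics.** In the $n$-valued logic, the strong conjunction of $n-1$ copies of $x\leftrightarrow y$ equals 1 if $x=y$ and 0 otherwise. Together with the lattice operations and constants, this writes any operation in disjunctive form. There is no idempotent, so Corollary 20 applies. The case $n=2$ is Van Horn's theorem. For general $n$, the Requirements force the excluded middle $x\vee\neg x\approx1$ to have probability exactly $2/n$.

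**Gödel logics.** For $n\ge3$, double negation maps the $n$-valued algebra homomorphically onto $\{0,1\}$. This reduction validates the excluded middle, so it has a different consequence relation. There are continuum many solutions.

**Kleene's algebra and Horn logic.** Kleene's algebra $(\{0,\frac12,1\},\wedge,\vee,\neg)$ is reduced. So is $(\{0,1\},\wedge,0,1)$, whose statements are the Horn formulas. In each, all polynomials preserve a nontrivial partial order; in the first it places $\frac12$ below both 0 and 1. Both kinds of algebra in Theorem 19 have a Mal'cev polynomial $m$, namely $d$ or $x-y+z$. But $a<b$ would give $b=m(a,a,b)\le m(a,b,b)=a$. So both logics have continuum many solutions. Bivalence is thus neither necessary nor sufficient for uniqueness.

**Other classical fragments.** The algebra $(\{0,1\},\leftrightarrow,\neg)$ is linear. A query consistent with the premise has plausibility $2^{-k}$, where $k$ is the number of independent parity constraints it adds. The algebra $(\{0,1\},\wedge,\vee,\to)$ has the discriminator $((x\leftrightarrow y)\to z)\wedge((x\leftrightarrow y)\vee x)$. It is determinate with $i=g=1$, so its range is $\mathbb Q\cap(0,1]$.

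**Random truth tables.** Fix a finite signature with a connective of arity at least two. By Murskiĭ's theorem [12] (see [2, Chapter 6]), in a proportion of the $n$-element algebras tending to 1, every operation satisfying $f(x,\dots,x)=x$ is a term operation. In such an algebra $d$ is a term operation, and any two distinct elements generate everything. So almost all finite algebras of that signature are determinate.

### 8.2. What the Requirements force in general

Even when uniqueness fails, the functions $Q_\pi$ decide which plausibilities must be equal. As in Lemma 4, it is enough to compare queries with a common premise.

**Theorem 21.** *For any $M$, and closed $A,B\subseteq Z$ with $Z\ne\emptyset$, the following are equivalent.*

1. *$A\mid Z=B\mid Z$ in every solution.*
2. *$Q_\pi(A\mid Z)=Q_\pi(B\mid Z)$ for every $\pi$.*
3. *Some bijective morphism of $Z\times\Delta$ to itself maps $A\times\Delta$ onto $B\times\Delta$.*

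*Proof.* R3 and Lemma 3 show that (3) implies (1). Theorem 11 shows that (1) implies (2).

Assume (2). Then $|A|=|B|$, and we may suppose that both are nonempty. Put $W=Z\times\Delta$. Let $\mathcal H$ be the family of subalgebras of $\Gamma(W)$ that contain the $\Delta$-coordinates. For $H\in\mathcal H$, restriction $\pi_H\colon H\to\Gamma(A\times\Delta)$ is a homomorphism of test algebras.

Let $C$ be $A$ or $B$. Let $n_C(H)$ count the morphisms $f\colon W\to Z$ that satisfy $f(A\times\Delta)\subseteq C$ and whose coordinates, together with the $\Delta$-coordinates, generate $H$. By (3.1),
$$\sum_{H'\in\mathcal H,\ H'\subseteq H}n_C(H')=|Z(H)|\cdot Q_{\pi_H}(C\mid Z).$$
The right side is the same for both choices of $C$. Induction on $|H|$ therefore gives $n_A(H)=n_B(H)$.

The projection $W\to Z$ shows that $n_A(\Gamma(W))>0$. So some $f$ is counted by $n_B(\Gamma(W))$. The coordinates of $\sigma(z,e)=(f(z,e),e)$ generate $\Gamma(W)$, which separates points, so $\sigma$ is injective and hence bijective. It maps $A\times\Delta$ into $B\times\Delta$, and these sets have the same size. ∎

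Since $\Gamma(W)$ is finite and computable, condition (3) can be checked by a finite search.

### 8.3. Infinitely many truth values

We do not classify infinite-valued logics, but the best-known cases can be settled. For a superintuitionistic logic, consequence refers to all of its Heyting algebras, and satisfiability to the nontrivial ones. For infinite-valued Łukasiewicz logic, both refer to the standard algebra $[0,1]$.

**Theorem 22.** *Classical logic is the only consistent superintuitionistic logic with exactly one solution up to isomorphism. Intuitionistic logic and infinite-valued Łukasiewicz logic each have more than one.*

*Proof.* Every nontrivial Heyting algebra both contains and maps onto the two-element one. So a satisfiable statement is satisfiable in every nontrivial Heyting algebra. As in Theorem 11, the counting ratio $P_H$ in any finite nontrivial algebra $H$ of the logic then satisfies R1–R3 and the non-strict form of R4.

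Every consistent nonclassical superintuitionistic logic is valid in the chains with two and three elements. Write $P_2$ and $P_3$ for their counting ratios. If $f$ is a solution, so are $(P_2,f)$ and $(P_3,f)$, ordered lexicographically. These order the two queries in Section 6 oppositely. So there cannot be exactly one solution.

For intuitionistic logic, enumerate the finite nontrivial Heyting algebras as $H_1,H_2,\dots$. The function $\sum_k2^{-k}P_{H_k}$ is a solution, the strict inequality in R4 coming from the finite model property.

In Łukasiewicz logic, formulas define continuous piecewise linear functions with integer coefficients. So closed sets are finite unions of rational polytopes, and rational points are dense in each. Let $f(A\mid X)$ be the sequence of counting ratios in the subalgebras $\frac1{k!}\mathbb Z\cap[0,1]$, which is defined for all large $k$. Identify sequences that eventually agree, and order them by eventual domination. Then $f$ satisfies R1–R3. It satisfies R4 because a nonempty difference of closed sets contains a rational point.

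Let $c(A\mid X)$ be the number of connected components of $X\setminus A$ divided by the number of components of $X$. Definitions induce homeomorphisms, and component counts multiply under products, so $c$ satisfies R1–R3. Hence $(f,c)$ and $(f,-c)$, ordered lexicographically, are solutions. Given $\top$, the queries $x\approx0$ and $x\approx\neg x$ have the same value of $f$, while their values of $c$ are 1 and 2. The two solutions order them oppositely. ∎

## 9. Conclusion

We have determined the finite algebras of truth values for which Van Horn's Requirements, applied to equational premises and queries, fix the plausibility function. After passing to a reduction with the same consequence relation, there are two kinds. One can make definitions by cases, possibly with the help of irrelevant information, and yields classical probability with a dense set of values. The other is linear and yields codimension. Every other finite algebra admits continuum many real-valued solutions, any two of which reverse some comparison.

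Classical logic is of the first kind. It owes its unique theory of plausibility to its ability to distinguish cases, an ability it shares with many logics that reject the excluded middle.

## Appendix. Some Results from Universal Algebra

A *clone* is a set of operations that contains the projections and is closed under composition. A *majority operation* satisfies $m(x,x,y)=m(x,y,x)=m(y,x,x)=x$. A *Mal'cev operation* satisfies $m(x,x,y)=m(y,x,x)=y$.

**Theorem A1** (Baker and Pixley [1]). *Let $M$ and $W$ be finite, and let $\Gamma\subseteq M^W$ be nonempty and closed under pointwise application of a majority operation. If $\varphi\colon W\to M$ agrees at each pair of points with some member of $\Gamma$, then $\varphi\in\Gamma$.*

**Theorem A2** (McKenzie [9]; see also [6, 13]). *A finite simple algebra with a Mal'cev polynomial is functionally complete or has the same polynomials as a module.*

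In the second case the module is finite and simple. By Wedderburn's theorems its ring acts as a full matrix ring over a finite field $F$. The algebra is then linear in the sense of Definition 8, with $V=F$.

**Theorem A3** (Pálfy [14]; for two-element sets see [7, Chapter 4]). *Let $\mathcal C$ be a clone on a finite set $U$ with $|U|\ge2$. Suppose that $\mathcal C$ contains all constants and that each of its unary operations is constant or bijective. Then one of the following holds.*

1. *Every operation in $\mathcal C$ depends on at most one argument.*
2. *$\mathcal C$ is the clone of polynomials of a vector space structure on $U$ over a finite field.*
3. *$|U|=2$ and $\mathcal C$ contains every operation.*
4. *$|U|=2$ and every operation in $\mathcal C$ is monotone.*
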